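# AN ELEMENTARY PROOF OF AHMAD'S INTEGRATED MEAN SQUARE THEOREM FOR ORTHOGONAL SERIES DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Summary

Ahmad (1982, *Ann. Inst. Statist. Math.*, **34**, 339–350) bounded the integrated mean square error of the orthogonal series estimate of a square integrable density, for a uniformly bounded basis and a strictly stationary sequence with summable strong mixing numbers. His theorem is proved here directly from the definition of mixing, without the covariance inequality for bounded mixing variables. The proof rests on one observation: a function with values in $[0,1]$ is the average of an indicator and of another function with values in $[0,1]$. The same argument bounds the pointwise and bivariate errors, under corrected forms of Ahmad's conditions on the bias.

## 1. Introduction

The orthogonal series estimate of a density goes back to Čencov [3]. Its mean square error was studied by Schwartz [9] for independent observations and by Ahmad [1] for strong mixing ones. We work in the setting of [1].

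Let $\{X_n\}$ be a strictly stationary sequence whose marginal density $f$ is square integrable. Let $\{\phi_j\}$ be real orthonormal Borel functions such that, in $L^2$,

$$f=\sum_{j=0}^{\infty}\theta_j\phi_j,\qquad \theta_j=\int f(x)\phi_j(x)\,dx. \tag{1.1}$$

Suppose that for some $C>0$ and $0\le\gamma<\frac12$,

$$|\phi_j(x)|\le C(j+1)^{-\gamma}\qquad\text{for all } x \text{ and } j. \tag{1.2}$$

For an integer $q=q(n)\ge 0$, the estimate is

$$\hat f(x)=\sum_{j=0}^{q}\hat\theta_j\phi_j(x),\qquad \hat\theta_j=\frac1n\sum_{i=1}^{n}\phi_j(X_i). \tag{1.3}$$

Dependence is measured by mixing numbers $\alpha(k)$, $k\ge1$, which satisfy

$$|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|\le\alpha(k) \tag{1.4}$$

whenever $m\ge 1$, $A\in\sigma(X_1,\dots,X_m)$ and $B\in\sigma(X_{m+k},X_{m+k+1},\dots)$. We abbreviate

$$a_n=1+8\sum_{k=1}^{n-1}\alpha(k).$$

The main result of [1] is its Theorem 2.1, on the convergence and rate of $\mathrm E\int(\hat f-f)^2$ when $\sum\alpha(k)<\infty$. By Parseval's identity the problem is to bound $\operatorname{Var}\hat\theta_j$. The difficulty is that (1.4) concerns events, whereas $\phi_j$ is a general bounded function.

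Ahmad meets this difficulty by quoting Ibragimov's [6] inequality $|\operatorname{Cov}(\xi,\eta)|\le4\alpha(k)\|\xi\|_\infty\|\eta\|_\infty$, for $\xi$ and $\eta$ measurable with respect to the two $\sigma$-fields in (1.4). That inequality has two standard proofs. One conditions twice, each time replacing a variable by the sign of a conditional expectation (see Hall and Heyde [5], Theorem A.5). The other, which gives the shortest earlier route known to us, uses Fubini's theorem to establish Hoeffding's identity

$$\operatorname{Cov}(\xi,\eta)=\iint[\mathrm P(\xi>s,\eta>t)-\mathrm P(\xi>s)\mathrm P(\eta>t)]\,ds\,dt$$

and then bounds the integrand (see Rio [8], Chapter 1, which also treats density estimation).

The proof below dispenses with this inequality. The variance of a sample mean is expanded only for indicators, where (1.4) applies as it stands. The passage to bounded functions is made once, for the whole sample mean, using nothing but $(s+t)^2\le2s^2+2t^2$. There is no conditioning, integral representation or approximation by simple functions, and nothing is lost in the constant.

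The resulting variance bound (2.5) is well known; it occurs with the same constant in Lovas and Tukora [7], for example. The two devices used to obtain it are also classical in analysis: splitting off the first binary digit of a function, and bounding a finite supremum by a fraction of itself plus a known term. Comparisons between indicators and more general functions are familiar in the study of dependence; see Bradley and Bryc [2] and, for density estimation, Dedecker and Prieur [4]. What is offered here is the use of these two devices in place of the covariance inequality, which we have not seen elsewhere.

Section 2 contains the complete proof of the main theorem, followed by the pointwise bound. Section 3 treats the bivariate density. Section 4 weakens the mixing assumption and explains where the statements differ from those printed in [1].

## 2. Mean square errors for the marginal density

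Conditions (1.1), (1.2) and (1.4) are in force throughout this section. We write $x_n\asymp y_n$ if $x_n/y_n$ is bounded away from $0$ and $\infty$ for large $n$.

**THEOREM 2.1.** *For all $n\ge1$ and $q\ge0$,*

$$\mathrm E\int[\hat f(x)-f(x)]^2dx\le\frac{C^2a_n}{1-2\gamma}\cdot\frac{(q+1)^{1-2\gamma}}{n}+\sum_{j>q}\theta_j^2. \tag{2.1}$$

*Suppose that $\sum\alpha(k)<\infty$. Then the left side tends to $0$ if $q\to\infty$ and $q/n\to0$. If $\sum_{j>q}\theta_j^2=O(q^{-r+1-2\gamma})$ for some $r>0$, and $q\asymp n^{1/r}$, then*

$$\mathrm E\int[\hat f(x)-f(x)]^2dx=O\big(n^{-1+(1-2\gamma)/r}\big). \tag{2.2}$$

*Remark 2.1.* This is Theorem 2.1 of [1], with an explicit constant and with $r$ not required to be an integer. The choice of $q$ is written there as $q=O(n^{1/r})$. Exact order is what the proof in [1] uses, and an upper bound alone would not suffice; see Section 4 (ii).

**PROOF OF THEOREM 2.1.** Fix $n$, and for bounded Borel $h$ put

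$$v(h)=\operatorname{Var}\Big(\frac1n\sum_{i=1}^n h(X_i)\Big).$$

For the indicator of a Borel set $A$,

$$v(1_A)=\frac1{n^2}\sum_{i,l=1}^n\big[\mathrm P(X_i\in A,\,X_l\in A)-\mathrm P(X_i\in A)\mathrm P(X_l\in A)\big]\le\frac{a_n}{4n}, \tag{2.3}$$

because a term with $i=l$ is at most $\frac14$, and any other term is at most $\alpha(|i-l|)$ by (1.4).

Let $V$ be the supremum of $v(h)$ over Borel functions with $0\le h\le1$. Clearly $V\le1$. Given such an $h$, put $A=\{h>\frac12\}$ and $u=2h-1_A$. Then $0\le u\le1$ and $h=\frac12(1_A+u)$. The inequality $(s+t)^2\le2s^2+2t^2$, applied to the centred sample means of $1_A$ and $u$, gives

$$v(h)\le\frac12v(1_A)+\frac12v(u)\le\frac12\cdot\frac{a_n}{4n}+\frac12V. \tag{2.4}$$

Take the supremum over $h$ and subtract $V/2$ to get $V\le a_n/(4n)$. Applying this to $(h+M)/(2M)$, we find

$$v(h)\le\frac{M^2a_n}{n}\qquad\text{whenever } |h|\le M. \tag{2.5}$$

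Since $\mathrm E\,\hat\theta_j=\theta_j$, Parseval's identity, (1.2) and (2.5) now give

$$\mathrm E\int(\hat f-f)^2dx=\sum_{j=0}^qv(\phi_j)+\sum_{j>q}\theta_j^2\le\frac{C^2a_n}{n}\sum_{j=0}^q(j+1)^{-2\gamma}+\sum_{j>q}\theta_j^2.$$

This proves (2.1), because

$$\sum_{j=0}^q(j+1)^{-2\gamma}\le\int_0^{q+1}t^{-2\gamma}dt=\frac{(q+1)^{1-2\gamma}}{1-2\gamma}. \tag{2.6}$$

If $\sum\alpha(k)<\infty$, then $a_n$ is bounded. The first term in (2.1) then tends to $0$ when $q/n\to0$, and the second does so when $q\to\infty$, since $\sum\theta_j^2<\infty$. Under the hypotheses of (2.2), both terms are $O(n^{-1+(1-2\gamma)/r})$. QED.

*Remark 2.2.* If summability is replaced by $\alpha(k)=O(k^{-1})$, then $a_n=O(\ln n)$, and (2.1) gives (2.2) with an extra factor $\ln n$. This recovers Remark 2.2 of [1].

The pointwise error requires one more application of (2.5).

**THEOREM 2.2.** *Let $D$ be a nonempty subset of the line and put $b(q)=\sup_{x\in D}|f(x)-\sum_{j\le q}\theta_j\phi_j(x)|$. Then*

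$$\sup_{x\in D}\mathrm E[\hat f(x)-f(x)]^2\le\frac{C^4a_n}{(1-2\gamma)^2}\cdot\frac{(q+1)^{2-4\gamma}}{n}+b(q)^2. \tag{2.7}$$

*Suppose that $\sum\alpha(k)<\infty$.*

(a) *If the series (1.1) converges to $f$ uniformly on $D$, $q\to\infty$ and $q^2/n\to0$, then the left side of (2.7) tends to $0$.*

(b) *If (1.1) holds at every point of $D$, $\big(\sum_{j>q}|\theta_j|\big)^2=O(q^{2-r})$ for some $r>2$, and $q\asymp n^{1/r}$, then the left side of (2.7) is $O(n^{-1+2(1-\gamma)/r})$.*

**PROOF.** For fixed $x$, the estimate $\hat f(x)$ is the sample mean of the function

$$h_x(y)=\sum_{j=0}^q\phi_j(x)\phi_j(y).$$

By (1.2) and (2.6), $|h_x|\le C^2(q+1)^{1-2\gamma}/(1-2\gamma)$. Thus (2.5) bounds $\operatorname{Var}\hat f(x)$ by the first term in (2.7). The squared bias is at most $b(q)^2$, so (2.7) and (a) follow.

In case (b), the first term is $O(n^{-1+(2-4\gamma)/r})$, and

$$b(q)^2\le C^2(q+1)^{-2\gamma}\Big(\sum_{j>q}|\theta_j|\Big)^2=O(q^{2-r-2\gamma}).$$

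Both are $O(n^{-1+2(1-\gamma)/r})$. QED.

*Remark 2.3.* Theorem 2.2 of [1] assumes that $f$ is continuous and of bounded variation, and its proof takes the convergence of (1.1) at each point for granted. As the basis is general, we have stated the required convergence as a hypothesis. The left side of (2.7) is at least $b(q)^2$, so $b(q(n))\to0$ is necessary for the conclusion of (a). The absolute values in (b) are absent in [1], but they cannot be omitted; see Section 4 (ii).

## 3. Mean square errors for the bivariate density

Suppose that $(X_1,X_2)$ has a square integrable density $g$, with $L^2$ expansion $g=\sum_{j,k\ge0}\delta_{jk}\psi_{jk}$ in real orthonormal Borel functions on the plane. Assume that

$$|\psi_{jk}|\le C(j+1)^{-\gamma_1}(k+1)^{-\gamma_2},\qquad 0\le\gamma_1,\gamma_2<\tfrac12. \tag{3.1}$$

Put $Y_i=(X_i,X_{i+1})$ and $Q=\{0,\dots,q_1\}\times\{0,\dots,q_2\}$, and define

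$$\hat\delta_{jk}=\frac1n\sum_{i=1}^n\psi_{jk}(Y_i),\qquad \hat g=\sum_{(j,k)\in Q}\hat\delta_{jk}\psi_{jk},\qquad L=\prod_{i=1}^2\frac{(q_i+1)^{1-2\gamma_i}}{1-2\gamma_i}.$$

**THEOREM 3.1.** *Under these assumptions and (1.4),*

$$\mathrm E\iint(\hat g-g)^2dx_1dx_2\le\frac{C^2(a_n+2)L}{n}+\sum_{(j,k)\notin Q}\delta_{jk}^2, \tag{3.2}$$

*and at every point $z$ of the plane,*

$$\mathrm E[\hat g(z)-g(z)]^2\le\frac{C^4(a_n+2)L^2}{n}+\Big[g(z)-\sum_{(j,k)\in Q}\delta_{jk}\psi_{jk}(z)\Big]^2. \tag{3.3}$$

*Remark 3.1.* Let $\sum\alpha(k)<\infty$ and $q_i\asymp n^{1/r_i}$ with $r_1,r_2>0$. Suppose that along these sequences the last sum in (3.2) is $O\big(\prod_i q_i^{1-2\gamma_i-r_i/2}\big)$. Then both terms on the right of (3.2) are

$$O\big(n^{-1+(1-2\gamma_1)/r_1+(1-2\gamma_2)/r_2}\big),$$

which is the rate in Theorem 3.1 of [1]. The condition there controls only the indices with both $j>q_1$ and $k>q_2$. Section 4 (ii) shows that this is not enough.

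**PROOF OF THEOREM 3.1.** The covariance of $1_A(Y_i)$ and $1_A(Y_l)$ is at most $\frac14$ if $|i-l|\le1$, and at most $\alpha(|i-l|-1)$ otherwise. Hence (2.3), and with it (2.4) and (2.5), holds for $\{Y_i\}$ with $a_n+2$ in place of $a_n$.

By (2.6), the squares of the bounds in (3.1) have sum at most $C^2L$ over $Q$. Applying (2.5) to each $\psi_{jk}$ and using Parseval's identity gives (3.2). Applying it to $y\mapsto\sum_Q\psi_{jk}(z)\psi_{jk}(y)$, which is bounded in absolute value by $C^2L$, gives (3.3). QED.

## 4. Concluding remarks

(i) Mixing entered the proof of Theorem 2.1 only through (2.3). The argument at (2.4) shows that for arbitrary random variables $X_1,\dots,X_n$,

$$\sup_{0\le h\le1}v(h)=\sup_Av(1_A).$$

Thus (2.1) and (2.7) hold for any identically distributed sequence satisfying (1.1) and (1.2), with $a_n$ replaced by $4n\sup_Av(1_A)$. For the convergence statements and rates, it is enough that relative frequencies have variance $O(1/n)$ uniformly over sets.

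This condition is strictly weaker than summable mixing. Let $U_i$ be independent and uniform on $(0,1)$. Let $\varepsilon_i$ alternate between $0$ and $1$, starting from a fair coin $\varepsilon_1$ independent of the $U_i$, and put $X_i=U_i+\varepsilon_i$. This sequence is strictly stationary. It is not mixing, since the indicators of $\{X_1>1\}$ and $\{X_{k+1}>1\}$ have covariance $(-1)^k/4$. Given $\varepsilon_1$, however, the count $\sum_{i\le n}1_A(X_i)$ has variance at most $n/4$, and its two conditional means differ by at most $1$. Therefore $v(1_A)\le(n+1)/(4n^2)$.

(ii) One example justifies the changes mentioned in Remarks 2.1, 2.3 and 3.1. Take independent observations, and let

$$f(x)=4\min(x,1-x),\qquad \phi_j(x)=\sqrt2\sin((j+1)\pi x)$$

on $[0,1]$, with all these functions zero elsewhere. Then (1.2) holds with $\gamma=0$, and integration by parts gives

$$\theta_j=\frac{8\sqrt2\,\sin((j+1)\pi/2)}{\pi^2(j+1)^2}.$$

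The series (1.1) converges uniformly to $f$, and $T(q)=\sum_{j>q}\theta_j^2\asymp q^{-3}$.

*The order of $q$.* The tail condition of Theorem 2.1 holds with $r=4$. The choice $q=\lfloor\ln n\rfloor$ tends to infinity and is $O(n^{1/4})$. Yet the integrated error is at least $T(q)\asymp(\ln n)^{-3}$, so it is not $O(n^{-3/4})$.

*The absolute values.* The nonzero $\theta_j$ alternate in sign and decrease in modulus, so $(\sum_{j>q}\theta_j)^2=O(q^{-4})$. Without absolute values, Theorem 2.2 (b) would apply with $r=6$ and give the rate $n^{-2/3}$ for $q\asymp n^{1/6}$. But $\theta_j\phi_j(\frac12)$ equals $16\pi^{-2}(j+1)^{-2}$ for even $j$ and $0$ for odd $j$. The squared bias at $x=\frac12$ is therefore of exact order $q^{-2}\asymp n^{-1/3}$.

*The bivariate remainder.* With $\psi_{jk}(x_1,x_2)=\phi_j(x_1)\phi_k(x_2)$ we have $\delta_{jk}=\theta_j\theta_k$. The sum of $\delta_{jk}^2$ over $j>q_1$, $k>q_2$ is $T(q_1)T(q_2)\asymp(q_1q_2)^{-3}$. The condition in Theorem 3.1 of [1] thus holds with $r_1=r_2=8$, and would give the rate $n^{-3/4}$ for $q_i\asymp n^{1/8}$. But the integrated error is at least $\theta_0^2T(q_1)\asymp n^{-3/8}$.
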